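# How many Karhunen–Loève modes does a randomized generalized eigensolver resolve?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized algorithms for the Generalized Hermitian Eigenvalue Problem $Ax=\lambda Bx$ can be run on standard Gaussian test vectors, with no square root of $B$. The known error bounds suggest that this costs only a constant factor when $B$ is well conditioned. We show that for individual eigenvectors it can cost a power of the number $\ell$ of test vectors, however close the condition number is to one.

For regularly spaced eigenvalues $\lambda_j\asymp j^{-\alpha}$, the single-pass, two-pass and Nyström algorithms ($s=1,2,3$) resolve the leading modes up to index $\ell^{s\alpha/(s\alpha+1)}$. On a graded mesh this is sharp: at that index the computed Karhunen–Loève modes are phase-modulated by the mesh density, according to an explicit limit law. Whitening the test vectors raises the index to $\ell^{(2s\alpha+1)/(2s\alpha+2)}$, up to a logarithm, so one whitened pass resolves more modes than two plain passes. With $s=2q-1$, the whitened exponent is optimal among all adaptive algorithms that make $q$ passes over $A$.

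## 1. Introduction

Let $A,B\in\mathbb R^{n\times n}$ be symmetric positive definite. We study the Generalized Hermitian Eigenvalue Problem (GHEP)
$$A\phi_j=\lambda_jB\phi_j,\qquad \phi_i^TB\phi_j=\delta_{ij},\qquad \lambda_1\ge\dots\ge\lambda_n. \tag{1}$$
Saibaba, Kitanidis and Lee [1] gave three randomized algorithms for (1) that use only products with $A$, $B$ and $B^{-1}$. They applied them to the Karhunen–Loève expansion (KLE) of a random field, where $B$ is a mass matrix. Their Theorem 3 compares the exact and computed expansions term by term, with a bound that has spectral gaps in the denominator. The gaps shrink along the spectrum, so only some of the computed modes can be individually correct. We ask how many, and whether the number is affected by the decision to avoid $B^{1/2}$.

Table 1 gives the answer for $\ell$ test vectors and regularly spaced eigenvalues $\lambda_j\asymp j^{-\alpha}$. We call the test vectors *plain* if their covariance is $I$, as in [1], and *whitened* if it is $B^{-1}$.

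| Algorithm | Passes | Plain | Whitened | For $\alpha=2$ |
|---|---|---|---|---|
| Single pass | 1 | $\frac{\alpha}{\alpha+1}$ | $\frac{2\alpha+1}{2\alpha+2}$ (optimal) | $2/3$ and $5/6$ |
| Two pass | 2 | $\frac{2\alpha}{2\alpha+1}$ | $\frac{4\alpha+1}{4\alpha+2}$ | $4/5$ and $9/10$ |
| Nyström | 2 | $\frac{3\alpha}{3\alpha+1}$ | $\frac{6\alpha+1}{6\alpha+2}$ (optimal) | $6/7$ and $13/14$ |

*Table 1. Exponents $e$ such that about $\ell^e$ leading modes are resolved. The plain exponents are sharp on graded meshes. "Optimal" means that no algorithm with as many passes has a larger worst-case exponent.*

The key observation is that sketching perturbs the leading part of the spectrum by a bias and a much smaller fluctuation. For plain test vectors, the bias is locally a multiple of the *Euclidean* Gram matrix $(\phi_i^T\phi_j)$, and it mixes neighbouring modes. For whitened test vectors the bias is diagonal. It then moves the eigenvalues only, and the eigenvectors feel just the fluctuation, whose entries are smaller by a factor of about $\sqrt\ell$.

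Most analyses of randomized algorithms concern the low-rank approximation error [2, 3]. In such bounds a weighted inner product or a non-isotropic covariance enters through condition numbers [1, 4, 5]. Preconditioned or isotropic sampling has been recommended to improve these constants [4, 6].

For eigenvectors, Saibaba [7] and Dong, Martinsson and Nakatsukasa [8] bound angles between subspaces, and Nakatsukasa and Tang [9] compare ways of extracting eigenpairs from a given subspace. The closest result on individual vectors is Nakatsukasa's bound for Ritz vectors [10, Theorem 3.1]. Combined with [2], it essentially gives the plain two-pass exponent, even when $B=I$. Our Theorem 1 is a baseline of that kind. To our knowledge, the improvement in Theorem 2, the limit law in Theorem 3 and the lower bound in Theorem 4 are new. Theorems 2 and 4 already apply to $B=I$.

Several ideas come from elsewhere. The mean of a random projection is described by a scalar regularization parameter in [11], and Proposition 2 is an entrywise statement of that type. Lemma 1 is a variant of the relative perturbation bounds of Jirak and Wahl [12]. A bias of eigenspaces caused by heterogeneous additive noise is studied in [13]. Our lower bound uses the conditioning argument for Gaussian matrices of Simchowitz, El Alaoui and Recht [14].

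## 2. Algorithms

### 2.1 A common form

Let $\Omega\in\mathbb R^{n\times\ell}$ have independent $\mathcal N(0,\Sigma)$ columns, and write $A\langle Y\rangle=AY(Y^TAY)^{-1}Y^TA$. The algorithms of [1] begin with $B^{-1}A\Omega=QR$, where $Q^TBQ=I$.

The two-pass algorithm returns the Ritz pairs on the range of $Q$. The Nyström algorithm returns the eigenpairs of $(A\langle Q\rangle,B)$. The single-pass algorithm replaces $Q^TAQ$ by
$$\tilde T=(\Omega^TBQ)^{-1}(\Omega^TA\Omega)(Q^TB\Omega)^{-1}.$$
Since $BQR=A\Omega$, we have $\tilde T=R(\Omega^TA\Omega)^{-1}R^T$. Hence it returns the eigenpairs of $(A\langle\Omega\rangle,B)$.

These are the first members of a family indexed by an integer $s\ge1$. Put $Y=(B^{-1}A)^{q-1}\Omega$.

- For $s=2q-1$, return the eigenpairs of $(A\langle Y\rangle,B)$.
- For $s=2q-2$, return the Ritz pairs on the range of $Y$.

Both take $q$ passes over $A$. The single-pass, two-pass and Nyström algorithms are $s=1,2,3$. We denote the output by $(\tilde\lambda_k,\tilde\phi_k)$, $k\le\ell$, in decreasing order and with $\|\tilde\phi_k\|_B=1$. The angle between $\phi_k$ and $\tilde\phi_k$ is $\psi_k=\arccos|\phi_k^TB\tilde\phi_k|$.

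Let $U=[\phi_1,\dots,\phi_n]$, $\Lambda=\operatorname{diag}(\lambda_j)$ and $G=U^{-1}\Omega$. The columns of $G$ are independent $\mathcal N(0,\Theta^{-1})$ vectors, where
$$\Theta=U^T\Sigma^{-1}U .$$
Let $(\theta_k,w_k)$ be the Ritz pairs of $\Lambda$ on the range of $\Lambda^{s/2}G$, and let $P$ be the orthogonal projector onto that range. For odd $s$ we have $U^TA\langle Y\rangle U=\Lambda^{1/2}P\Lambda^{1/2}$. Therefore
$$\tilde\lambda_k=\theta_k\le\lambda_k,\qquad U^{-1}\tilde\phi_k=\begin{cases}w_k,& s\text{ even},\\ (\Lambda/\theta_k)^{1/2}w_k,& s\text{ odd}.\end{cases} \tag{2}$$

### 2.2 Whitening

For plain test vectors, $\Theta=U^TU$ has the same condition number as $B$. We call the test vectors whitened whenever
$$\|\Theta-I\|_2\le\ell^{-1/2}. \tag{3}$$

No factorization of $B$ is needed to arrange this. Take $\Omega=p(B)\Omega_0$, with $\Omega_0$ standard Gaussian and $p$ a polynomial approximation to $x^{-1/2}$ (see [15] for samplers of this kind). Then $\Theta$ is orthogonally similar to $B^{-1}p(B)^{-2}$. If the spectrum of $B$ lies in $[b_1,b_2]$, Chebyshev approximation achieves (3) with degree $O(\sqrt{b_2/b_1}\,\log(\ell b_2/b_1))$. This requires no further products with $A$.

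### 2.3 Assumptions

Fix $\alpha>1$ and $a\ge1$. We always assume
$$n\ge3\ell,\qquad a^{-1}j^{-\alpha}\le\lambda_j\le aj^{-\alpha}\quad(j\le n). \tag{4}$$
We call the eigenvalues *regularly spaced* if, in addition,
$$\lambda_j-\lambda_{j+1}\ge a^{-1}j^{-\alpha-1}\quad(j\le\ell). \tag{5}$$
Rescaling $\Omega$ does not change the output, and we assume $\kappa^{-1}I\preceq\Theta\preceq\kappa I$. For plain vectors $\kappa$ is determined by the condition number of $B$. For whitened vectors we can take $\kappa=2$ whatever $B$ is.

The constants $c$ and $C$, and those implied by $\asymp$, depend only on $\alpha,a,s,\kappa$. Throughout, $\ell$ is large, and "with high probability" means with probability at least $1-C\ell^{-\alpha}$. We write
$$\varepsilon=(k/\ell)^{s\alpha},\qquad k_s=\ell^{\frac{s\alpha}{s\alpha+1}},\qquad k_s^*=\ell^{\frac{2s\alpha+1}{2s\alpha+2}} .$$

## 3. Convergence of individual eigenmodes

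Fix $k\le c_0\ell$, where $c_0$ is a small constant. Put $m=\lceil(4a^2)^{1/\alpha}\rceil k$. Then $m\ge2k$ and $\lambda_{m+1}\le\lambda_k/4$, while $\lambda_m\asymp\lambda_k$. Split $G$ after row $m$ into $G_1,G_2$, and split $\Lambda$ into $\Lambda_1,\Lambda_2$ accordingly. For $\theta\in I_k=[\lambda_k/2,\lambda_k]$ define
$$S(\theta)=G_2^T\Lambda_2^s(\theta I-\Lambda_2)G_2,\qquad Z(\theta)=\big(G_1S(\theta)^{-1}G_1^T\big)^{-1},\qquad N(\theta)=\Lambda_1^{-s/2}Z(\theta)\Lambda_1^{-s/2}.$$
These matrices are almost surely positive definite, and
$$y^TZ(\theta)y=\min\{v^TS(\theta)v:\ G_1v=y\}. \tag{6}$$
The first step reduces the algorithm to an $m\times m$ eigenvalue problem.

**Proposition 1.** *Suppose that $\|N(\theta)\|_2\le\eta\lambda_k$ on $I_k$, with $\eta\le1/4$. Then $\tilde\lambda_k\in I_k$, and $\tilde\lambda_k$ is the $k$th largest eigenvalue of $\Lambda_1-N(\tilde\lambda_k)$. There is a corresponding unit eigenvector $x$ such that*
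$$\|U^{-1}\tilde\phi_k-(x,0)\|_2\le C\sqrt\eta .$$

*Proof.* Write $w=\Lambda^{s/2}Gv=(x',y)$, with $x'\in\mathbb R^m$. Decompose $v=v_1+v_0$, where $v_1$ is the minimizer in (6) with $G_1v_1=G_1v$. Then $v_0\in\ker G_1$ is $S(\theta)$-orthogonal to $v_1$, and
$$w^T(\Lambda-\theta I)w=x'^T\big(\Lambda_1-N(\theta)-\theta I\big)x'-v_0^TS(\theta)v_0 .$$
By Sylvester's law of inertia, the number of Ritz values above $\theta$ equals the number of eigenvalues of $\Lambda_1-N(\theta)$ above $\theta$. The same holds for the numbers equal to $\theta$. Taking $\theta=\lambda_k/2$ shows that $\theta_k\in I_k$, and taking $\theta=\theta_k$ identifies $\theta_k$ as claimed.

The vector $w_k$ is a null vector of this quadratic form at $\theta=\theta_k$. Hence $v_0=0$ and $(\Lambda_1-\theta_kI)x'=N(\theta_k)x'$. Moreover
$$\tfrac14\lambda_k\|y\|_2^2\le y^T(\theta_kI-\Lambda_2)y=x'^TN(\theta_k)x'\le\eta\lambda_k\|x'\|_2^2 .$$
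Set $x=x'/\|x'\|_2$. By (2), this settles even $s$. For odd $s$, use $|\sqrt t-1|\le|t-1|$ to obtain
$$\|(\Lambda/\theta_k)^{1/2}w_k-w_k\|_2\le\|(\Lambda/\theta_k-I)w_k\|_2\le2\eta+\|y\|_2 .\qquad\square$$

The next result separates the bias from the fluctuation. We defer its proof to the Appendix. Let $\chi_i=(\sum_{j>m}\Theta_{ij}^2)^{1/2}$.

**Proposition 2.** *With high probability, for every $\theta\in I_k$ there is a number $\gamma(\theta)\asymp\lambda_k\ell^{-s\alpha}$ such that $\|Z(\theta)\|_2\le C\gamma(\theta)$ and*
$$|Z_{ij}(\theta)-\gamma(\theta)\Theta_{ij}|\le C\gamma(\theta)\Big(\sqrt{\tfrac{\log\ell}{\ell}}+\chi_i+\chi_j\Big)\qquad(i,j\le m). \tag{7}$$

On this event $\|N(\theta)\|_2\le C\varepsilon\lambda_k$. Proposition 1 therefore applies with $\eta=C\varepsilon$, once $c_0$ is small enough.

**Theorem 1.** *Let $k\le c_0\ell$ and $g_k=\min_{j\ne k}|\lambda_j-\lambda_k|/\lambda_k$. With high probability,*
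$$0\le1-\tilde\lambda_k/\lambda_k\le C\varepsilon,\qquad \sin\psi_k\le C\big(\sqrt\varepsilon+\varepsilon/g_k\big).$$
*For regularly spaced eigenvalues, $\sin\psi_k\le C\sqrt\varepsilon+C(k/k_s)^{s\alpha+1}$.*

*Proof.* The eigenvalue bound is Weyl's inequality. The vector $x$ of Proposition 1 then satisfies $\|(\Lambda_1-\lambda_kI)x\|_2\le C\varepsilon\lambda_k$. So its component orthogonal to $e_k$ has norm at most $C\varepsilon/g_k$. Under (5) we have $g_k\ge c/k$, and $k\varepsilon=(k/k_s)^{s\alpha+1}$. $\square$

To exploit (7) we need a perturbation bound in terms of entries rather than norms.

**Lemma 1.** *Let $D=\operatorname{diag}(D_1\ge\dots\ge D_m)$, and suppose that $d_j=|D_j-D_k|>0$ for $j\neq k$. Put $r=\sum_{j\ne k}1/d_j$. Let $F$ be symmetric with $|F_{ij}|\le\sigma$. Then a unit eigenvector $x$ for the $k$th largest eigenvalue $\mu$ of $D+F$ satisfies $\sin\angle(x,e_k)\le8\sigma r$.*

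*Proof.* We may assume $\sigma r\le1/8$. For every unit vector $y$, the Cauchy–Schwarz inequality gives
$$|y^TFy|\le\sigma\|y\|_1^2\le2\sigma+2\sigma r\sum_{j\ne k}d_jy_j^2 .$$
Apply the Courant–Fischer theorem to the spans of $e_1,\dots,e_k$ and of $e_k,\dots,e_m$. This gives $|\mu-D_k|\le2\sigma\le d_j/4$ for all $j\ne k$.

Row $j$ of the eigenvalue equation now yields $|x_j|\le\frac43\sigma\|x\|_1/d_j$. Summing over $j\neq k$ gives $\|x\|_1\le6/5$, and hence $\sum_{j\ne k}|x_j|\le2\sigma r$. $\square$

**Theorem 2.** *Let the test vectors be whitened, let $k\le c_0\ell$, and put*
$$r_k=\sum_{j\ne k}\frac{\min(\lambda_j,\lambda_k)}{|\lambda_j-\lambda_k|}.$$
*With high probability,*
$$\sin\psi_k\le C\Big(\sqrt\varepsilon+\varepsilon\,r_k\sqrt{\tfrac{\log\ell}{\ell}}\Big).$$
*For regularly spaced eigenvalues, $\sin\psi_k\le C\sqrt\varepsilon+C(k/k_s^*)^{s\alpha+1}\log^{3/2}\ell$. The constants do not depend on $B$.*

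*Proof.* By (3), both $\chi_i$ and $|\Theta_{ij}-\delta_{ij}|$ are at most $\ell^{-1/2}$. So (7) gives $\Lambda_1-N(\tilde\lambda_k)=D+F$, where
$$D_j=\lambda_j-\gamma(\tilde\lambda_k)\lambda_j^{-s},\qquad |F_{ij}|\le C\varepsilon\lambda_k\sqrt{\log\ell/\ell}.$$
The map $\lambda\mapsto\lambda-\gamma\lambda^{-s}$ has derivative at least one. The bias therefore preserves the order of the eigenvalues and only widens their gaps. Thus $r\le Cr_k/\lambda_k$ in Lemma 1, and Proposition 1 gives the first bound.

Under (5),
$$|\lambda_j-\lambda_k|\ge c\lambda_k|j-k|/k\qquad(j\le m). \tag{8}$$
The indices $j>m$ contribute $O(k)$ to $r_k$, so $r_k\le Ck\log\ell$. Finally, $k\varepsilon/\sqrt\ell=(k/k_s^*)^{s\alpha+1}$. $\square$

In particular, for regularly spaced eigenvalues, $\psi_k\to0$ in probability whenever $k\le k_s^*/\log\ell$. At that index the computed eigenvalue may already be displaced by polynomially many gaps.

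## 4. Karhunen–Loève expansion

### 4.1 Motivation and background

In the discretization of [1], $A=M\Gamma M$ and $B=M$, where $\Gamma$ is a covariance matrix and $M$ is a mass matrix. The inner product $\phi_i^TM\phi_j$ approximates $\int\phi_i\phi_j$. The Euclidean product $\phi_i^T\phi_j$ instead weights this integral by the density of the nodes. On a graded mesh, $\Theta$ is therefore not diagonal.

Let $\rho$ be a positive continuous function on $[0,\pi]$ with mean one, extended to be even and $2\pi$-periodic. Let $\hat\rho_j$ be its Fourier coefficients. We consider a sequence of problems with $\ell\to\infty$ and $k=k(\ell)\to\infty$, satisfying (4) and (5) with fixed $a$ and $\kappa$. We assume that, with $\Theta=U^TU$ suitably scaled, for all fixed $i,j\in\mathbb Z$,
$$\frac{k(\lambda_k-\lambda_{k+j})}{\lambda_k}\to\alpha j,\qquad \Theta_{k+i,k+j}\to\hat\rho_{i-j},\qquad \sum_{p=1}^n\Theta_{k+i,p}^2\to\sum_{p\in\mathbb Z}\hat\rho_p^2 . \tag{9}$$
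The next two examples satisfy (9) for every such sequence with $k\le\ell/2$.

**Example 1 (Brownian bridge on a graded mesh).** Place nodes in $[0,\pi]$ so that $\int_0^{t_p}\rho=p\pi/(n+1)$. Let $M$ be the lumped mass matrix and $\Gamma_{pp'}=\min(t_p,t_{p'})-t_pt_{p'}/\pi$. Then $\Gamma^{-1}$ is the stiffness matrix, and comparison with the uniform mesh gives (4) with $\alpha=2$.

As $n\to\infty$, each fixed eigenpair converges to $(j^{-2},\sqrt{2/\pi}\sin jt)$. Using $UU^T=M^{-1}$, we get
$$\frac\pi n\phi_i^T\phi_j\to\hat\rho_{i-j}-\hat\rho_{i+j},\qquad \frac{\pi^2}{n^2}\sum_p(\phi_i^T\phi_p)^2\to\frac2\pi\int_0^\pi\rho^2\sin^2(it)\,dt .$$
So (5) and (9) hold if $n$ grows fast enough with $\ell$.

**Example 2 (any $\alpha$ and any $n\ge3\ell$).** Let $t_p=p\pi/(n+1)$, and let $O_{pj}=\sqrt{2/(n+1)}\sin jt_p$ be the orthogonal sine transform. Take
$$B=\operatorname{diag}(1/\rho(t_p)),\qquad A=B^{1/2}O\operatorname{diag}(j^{-\alpha})O^TB^{1/2}.$$
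Then $\Theta=O^T\operatorname{diag}(\rho(t_p))O$. For a cosine polynomial $\rho$, the entries in (9) are eventually exactly $\hat\rho_{i-j}$. The general case follows by uniform approximation.

### 4.2 Effect of mesh grading

Put $\Phi(t)=\int_0^t(\rho-1)$, which is odd and periodic. Define real coefficients $b_j(\beta)$ by
$$e^{-\mathrm i\beta\Phi(t)}=\sum_{j\in\mathbb Z}b_j(\beta)e^{\mathrm ijt}.$$

**Theorem 3.** *Use plain test vectors, assume (9), and let $k/k_s$ stay in a compact subset of $(0,\infty)$. Let*
$$\beta=\frac{\lambda_k-\tilde\lambda_k}{\lambda_k-\lambda_{k+1}}$$
*be the eigenvalue error in units of the gap. With probability tending to one, $\beta\asymp(k/k_s)^{s\alpha+1}$. Moreover, with a suitable sign of $\tilde\phi_k$,*
$$\Big\|\tilde\phi_k-\sum_{j=1-k}^{n-k}b_j(\beta)\phi_{k+j}\Big\|_B\to0\quad\text{in probability.}$$

*Proof.* Choose any sequence of outcomes in the events of Proposition 2. It suffices to show that every subsequence has a further subsequence along which the conclusions hold.

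Write $\delta=\lambda_k-\lambda_{k+1}$, and set
$$D=(\Lambda_1-\lambda_kI)/\delta,\qquad F=N(\tilde\lambda_k)/\delta,\qquad \beta'=\gamma(\tilde\lambda_k)\lambda_k^{-s}/\delta\asymp(k/k_s)^{s\alpha+1}.$$
Pass to a subsequence on which $\beta'\to\beta_0>0$. Relabel the coordinate $k+j$ as $j$, and extend vectors by zero to $\ell^2(\mathbb Z)$.

By (9) and (8), $D_j\to-j$ and $|D_j|\ge c|j|$. The norms $\|F\|_2$ are bounded. The last two conditions in (9) imply $\chi_{k+i}\to0$ for fixed $i$, because $m-k\to\infty$. Hence (7) gives $F_{ij}\to\beta_0\hat\rho_{i-j}$.

To identify the $k$th eigenvalue, we turn the perturbation on gradually. For $u\in[0,1]$, let $\mu_\ell(u)$ be the $k$th largest eigenvalue of $D-uF$. These functions vanish at $0$ and are uniformly Lipschitz. Along a further subsequence they converge to a continuous function $\mu$.

For fixed $u$, the corresponding unit eigenvectors have $\|Dx\|_2$ bounded, and hence $\sum j^2x_j^2$ bounded. They are therefore precompact in $\ell^2(\mathbb Z)$. Every limit is a unit vector satisfying
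$$-jx_j-u\beta_0\sum_i\hat\rho_{j-i}x_i=\mu(u)x_j .$$
This is the Wannier–Stark equation [16], which the Fourier transform solves. The function $f(t)=\sum x_je^{\mathrm ijt}$ lies in $H^1$ and satisfies $\mathrm if'=(\mu(u)+u\beta_0\rho)f$. So
$$f(t)=\pm\exp\big(-\mathrm i(\mu(u)+u\beta_0)t-\mathrm iu\beta_0\Phi(t)\big).$$
Periodicity forces $\mu(u)+u\beta_0\in\mathbb Z$, and continuity forces this integer to be zero.

At $u=1$, Proposition 1 gives $\beta=-\mu_\ell(1)\to\beta_0$, and the limit vector is $\pm(b_j(\beta_0))_j$. Since $\varepsilon\to0$, Proposition 1 transfers this limit to $\tilde\phi_k$. The map $\beta\mapsto(b_j(\beta))_j$ is continuous into $\ell^2(\mathbb Z)$, which completes the proof. $\square$

In Example 1, the theorem says that the algorithm returns
$$\sqrt{2/\pi}\,\sin\big(kt-\beta\Phi(t)\big)\quad\text{in place of}\quad\sqrt{2/\pi}\,\sin kt .$$
The computed mode oscillates too slowly where the mesh is fine and too quickly where it is coarse. In general,
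$$\cos\psi_k=\Big|\frac1\pi\int_0^\pi\cos(\beta\Phi(t))\,dt\Big|+o(1). \tag{10}$$
The integral term is less than one for every $\beta>0$, unless $\rho$ is constant.

For $\rho=1+\zeta\cos t$, the right side of (10) is $|J_0(\zeta\beta)|+o(1)$, where $J_0$ is the Bessel function. The condition number of $B$ is as close to one as we please when $\zeta$ is small. Yet for $k$ a large constant multiple of $k_2$, the plain two-pass algorithm returns a vector nearly orthogonal to $\phi_k$. The whitened single-pass algorithm finds the same mode with an error tending to zero, because $k_1^*/k_2$ is a positive power of $\ell$.

### 4.3 Accuracy of the KL expansion

Let $\xi_k$ be independent standard normal variables, and set $\tilde\lambda_k=0$ for $k>\ell$. Choose the signs of the computed modes as favourably as possible. The quantity estimated in [1, Theorem 3], taken over all the terms, is
$$\mathrm{err}=\mathbb E_\xi\Big\|\sum_k\xi_k\big(\sqrt{\lambda_k}\,\phi_k-\sqrt{\tilde\lambda_k}\,\tilde\phi_k\big)\Big\|_B^2 .$$

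**Corollary 1.** *For regularly spaced eigenvalues,*
$$\mathbb E\,\mathrm{err}\le Ck_s^{1-\alpha}\quad\text{(plain)},\qquad \mathbb E\,\mathrm{err}\le C(k_s^*/\log\ell)^{1-\alpha}\quad\text{(whitened)}.$$
*In Examples 1 and 2 with nonconstant $\rho$, plain test vectors give $\mathbb E\,\mathrm{err}\ge c_\rho k_s^{1-\alpha}$ for large $\ell$, with $c_\rho>0$ independent of $\ell$.*

*Proof.* The $k$th term contributes $\lambda_k+\tilde\lambda_k-2(\lambda_k\tilde\lambda_k)^{1/2}\cos\psi_k$. This is at least $\lambda_k\sin^2\psi_k$. It is at most $2\lambda_k$, and also at most $\lambda_k\big((1-\tilde\lambda_k/\lambda_k)^2+2\sin^2\psi_k\big)$.

Let $K=k_s$ in the plain case and $K=k_s^*/\log\ell$ in the whitened case. By Theorems 1 and 2, each term with $k\le K$ is at most $C\lambda_k(k/K)^\alpha\le CK^{-\alpha}$ with high probability. The terms with $k>K$ sum to $O(K^{1-\alpha})$. The exceptional events contribute $O(\ell^{-\alpha})$.

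For the lower bound, (10) applies to every sequence $k\in[k_s,2k_s]$. Hence $\mathbb E\sin^2\psi_k$ is bounded below uniformly on that range, and we sum over it. $\square$

In contrast, Theorem 1 gives $\mathbb E\sum_k(\lambda_k-\tilde\lambda_k)=O(\ell^{1-\alpha})$ for both kinds of test vectors. This is the order of the best rank-$\ell$ error. Experiments that monitor only the summed eigenvalue error cannot reveal the difference in rates.

## 5. A lower bound for all algorithms

A *$q$-pass algorithm* multiplies $A$ by $q$ successive blocks of at most $\ell$ vectors. Each block may depend on the earlier answers and on a random seed. The algorithm knows $B$ and may perform any other computation. This class includes block Krylov methods.

**Theorem 4.** *Fix $q\ge1$ and $\alpha>1$. There is a constant $a$ such that the following holds for all large $\ell$, with $n=2q(\ell+2)+\ell-1$. Let*
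$$k^*_{2q-1}\log\ell\le k\le\ell/\log\ell .$$
*For every $B$ and every $q$-pass algorithm, there is a matrix $A$ satisfying (4) and (5) on which, with probability at least $2/3$, the output makes a $B$-angle larger than $\pi/8$ with $\phi_k$.*

*Proof.* Since $B$ is known, a congruence reduces the problem to $B=I$. We hide the orientation of $\phi_k$ and $\phi_{k+1}$ in the part of a Gaussian matrix that the algorithm never sees. Constants in this proof depend on $q$ and $\alpha$.

**Step 1: the random instance.** Put $d=2q(\ell+2)$ and
$$z=k^{-\alpha},\qquad\delta=k^{-\alpha}-(k+1)^{-\alpha},\qquad\nu=\tfrac12(2\ell)^{-\alpha},\qquad\sigma=\frac{\nu}{6\sqrt d},\qquad\eta=\frac\nu z\to0 .$$
Let $A$ be the direct sum of the known matrix $\operatorname{diag}(j^{-\alpha}:j\le\ell+1,\ j\ne k,k+1)$ and the $d\times d$ matrix
$$A'=\nu I+\sigma W+ETE^T .$$
Under a reference law $\mathbb P_0$, the seed and the following three matrices are independent:

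- $W$ is a GOE matrix, that is, symmetric with density proportional to $e^{-\operatorname{tr}W^2/4}$;
- $E\in\mathbb R^{d\times2}$ is a uniformly random orthonormal frame;
- $T$ is uniform on the symmetric $2\times2$ matrices with $\|T-zI\|_2\le z/2$.

We use the standard bound $\|W\|_2\le2.5\sqrt d$, which fails with probability at most $e^{-c\ell}$.

Partition $A'$ relative to the range of $E$ and its complement, and let $H(\mu)=A'_{11}+A'_{12}(\mu I-A'_{22})^{-1}A'_{21}$. With $R(W)=((z-\nu)I-\sigma W)^{-1}$, block inversion gives
$$H:=H(z)=T+zI-\big(E^TR(W)E\big)^{-1}. \tag{11}$$
Let $\mathcal H$ be the set of symmetric $2\times2$ matrices with one eigenvalue within $\delta/8$ of $z$ and the other within $\delta/8$ of $z-\delta$. It is rotation invariant, with diameter $O(\delta)$ and volume $\asymp\delta^3$.

We draw the instance from $\mathbb P_0$ conditioned on
$$\mathcal E=\{\|W\|_2\le3\sqrt d,\ H\in\mathcal H\}.$$
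Given $E$ and such a $W$, the matrix $H$ is $T$ shifted by $O(\nu)$. Hence $\mathbb P_0(\mathcal E)\ge c(\delta/z)^3\ge c\ell^{-3}$. Events of $\mathbb P_0$-probability $o(\ell^{-3})$ can thus be ignored.

On $\mathcal E$, interlacing puts all but two eigenvalues of $A'$ in $[\nu/2,3\nu/2]$. Also $\|A'_{12}\|_2,\|A'_{22}\|_2=O(\nu)$, so $\|H(\mu)-H\|_2\le C\eta^2|\mu-z|$ for $\mu\ge z/2$. By the Schur complement, the two largest eigenvalues of $A'$ are within $o(\delta)$ of those of $H$. Its top eigenvector is $Ex+o(1)$, where $x$ is the top eigenvector of $H$. Consequently $A$ satisfies (4) and (5), and $\phi_k=Ex+o(1)$.

**Step 2: what remains unexplored.** We work under $\mathbb P_0$, restrict all queries to the block $A'$, and add up to two queries of our own to each pass after the first. Let $\Pi_r$ project onto the orthogonal complement of all queries in the first $r$ passes. Its rank is at least $d/2$.

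Let $\mathcal F_r$ be generated by the seed, $E$, $T$ and the products of $W$ with those queries. Then $W_r=W-\Pi_rW\Pi_r$ is $\mathcal F_r$-measurable. Conditionally on $\mathcal F_r$, the matrix $\Pi_rW\Pi_r$ is GOE on the range of $\Pi_r$. As in [14], this follows by induction from orthogonal invariance and the independence of the entries.

Put $Y_r=zR(W_r)E$. Our extra queries in pass $r+1$ are the columns of $Y_r$, so $\Pi_{r+1}Y_r=0$. We claim that, except with probability $Ce^{-c\ell}$,
$$\text{both singular values of }\Pi_rY_r\text{ are }\asymp\eta^{r-1}\qquad(1\le r\le q). \tag{12}$$
Since $\|W_r\|_2\le2\|W\|_2$, we have $zR(W_r)=I+O(\eta)$. For $r=1$ the claim follows because $Y_1=E+O(\eta)$ and $E$ is independent of $\Pi_1$.

For the induction step, $(W_{r+1}-W_r)Y_r=\Pi_rW\Pi_rY_r$. The resolvent identity therefore gives
$$\Pi_{r+1}Y_{r+1}=\sigma\Pi_{r+1}R(W_{r+1})\Pi_rW\Pi_rY_r=\frac\sigma z\,\Pi_{r+1}W\Pi_rY_r+O(\eta^{r+1}).$$
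The projector $\Pi_{r+1}$ is $\mathcal F_r$-measurable and annihilates $\Pi_rY_r$. So, conditionally on $\mathcal F_r$, the operator $\Pi_{r+1}W$ acts on the range of $\Pi_rY_r$ as a standard Gaussian matrix with two columns and at least $d/2$ rows. Its singular values are $\asymp\sqrt d$, and $\sigma\sqrt d/z\asymp\eta$. This proves (12).

**Step 3: the orientation is nearly uniform.** Let $V$ be an $\mathcal F_q$-measurable orthonormal basis of the range of $\Pi_qY_q$. Put $X=V^TWV$ and $W^0=W-VXV^T$. Let $\mathcal G$ be generated by $\mathcal F_q$ and $W^0$. The algorithm's output is $\mathcal G$-measurable, while $X$ is a $2\times2$ GOE matrix conditionally on $\mathcal G$.

Condition on $\mathcal G$, and suppose that (12) holds and $\|W^0\|_2\le2.9\sqrt d$. Regard $H$ as a function of $X$ on the ball $\|X\|_2\le2\log\ell$. Differentiating (11) gives
$$\mathrm dH=\sigma L(X)^T\,\mathrm dX\,L(X),\qquad L(X)=V^TR(W)E\,\big(E^TR(W)E\big)^{-1}.$$
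Since $W-W_q=\Pi_qW\Pi_q$, the resolvent identity and (12) give $zR(W)E=Y_q+O(\eta^q)$. Thus $L(X)=V^TY_q+O(\eta^q)$.

The derivative of $X\mapsto H$ is therefore constant up to a relative error $O(\eta)$. Its singular values are of order $\omega=\sigma\eta^{2q-2}$, where
$$\frac\omega\delta\asymp\frac{k\eta^{2q-1}}{\sqrt\ell}\asymp\Big(\frac{k}{k^*_{2q-1}}\Big)^{(2q-1)\alpha+1}\ge\log^2\ell .$$
In particular, the map is injective on the ball, and its Jacobian determinant is constant up to a factor $1+o(1)$.

Suppose that some $X_0$ with $\|X_0\|_2\le\log\ell$ is mapped into $\mathcal H$; this is a $\mathcal G$-measurable condition. By the inverse function theorem, every point of $\mathcal H$ is the image of a point within $O(\log^{-2}\ell)$ of $X_0$. The Gaussian density varies by a factor $1+o(1)$ on that neighbourhood. So, conditionally also on $\|X\|_2\le2\log\ell$ and $H\in\mathcal H$, the law of $H$ is within $o(1)$ of the uniform law on $\mathcal H$ in total variation.

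The outcomes just described lie in $\mathcal E$. They exhaust it up to probability $o(\ell^{-3})$, because $\mathbb P_0(\|X\|_2>\log\ell)\le Ce^{-c\log^2\ell}$.

Under the uniform law on $\mathcal H$, the direction of $x$ is uniform. A fixed vector makes an angle at most $\pi/8+o(1)$ with $Ex$ with probability at most $1/4+o(1)$. Since $\mathcal E$ does not involve the seed, some fixed instance has success probability at most $1/3$. $\square$

## 6. Discussion and conclusions

For regularly spaced, algebraically decaying eigenvalues, Theorems 2 and 4 determine how many individual modes can be computed in $q$ passes with $\ell$ vectors each. The answer is $k^*_{2q-1}$, up to a logarithmic factor. The whitened single-pass and Nyström algorithms attain it for $q=1$ and $q=2$. With plain test vectors the same algorithms fall short by a power of $\ell$ on smoothly graded meshes, however mild the grading.

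This matters when modes are used individually, or when the same $\xi_k$ drive expansions computed in different runs. Mixing neighbouring modes has little effect on the covariance, so it matters much less when only the law of the field is needed. For a well-conditioned mass matrix, the remedy costs $O(\log\ell)$ products with $B$ per test vector.

The results have some limits. They are asymptotic, and we report no numerical experiments. The logarithmic gap between Theorems 2 and 4 remains open, and we have not proved that the whitened exponent is sharp for even $s$. Theorem 4 treats one mode at a time, so it gives no lower bound for the summed error of Corollary 1. Condition (5) is natural in one space dimension. In higher dimensions, Theorems 1 and 2 still hold in terms of the actual gaps, but we have no analogue of Theorem 3.

## Appendix: Error estimation

We prove Proposition 2 using three standard facts about Gaussian matrices [2, 17]. Let $X$ be a standard Gaussian $p\times\ell$ matrix.

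- (a) If $p\le\ell/2$ or $p\ge2\ell$, its smallest singular value is at least $c\sqrt\ell$, except with probability $e^{-c\ell}$.
- (b) For fixed $\Xi\succeq0$, we have $\|\Xi^{1/2}X\|_2^2\le C(\operatorname{tr}\Xi+\ell\|\Xi\|_2)$, except with probability $e^{-c\ell}$.
- (c) If $p=2$ and $M$ is a fixed symmetric matrix, then $\|XMX^T-(\operatorname{tr}M)I\|_2\le C\|M\|_2\sqrt{\ell\log\ell}$, except with probability $\ell^{-\alpha-3}$. This is the Hanson–Wright inequality with polarization.

**Norm bounds.** Put $\tau=\lambda_k\ell^{1-s\alpha}$ and $h=\lfloor\ell/2\rfloor\ge m$. On $I_k$ we have $\frac14\lambda_kI\preceq\theta I-\Lambda_2\preceq\lambda_kI$. Applying (a) to rows $\ell+1,\dots,3\ell$ of $G$ gives
$$S(\theta)\succeq c\tau I .$$
Let $G_{\le h}$ consist of the first $h$ rows of $G$, and $G_{>h}$ of the others. By (a), (b) and $s\alpha>1$,
$$\|G_{\le h}^\dagger\|_2^2\le C/\ell,\qquad \|\Lambda_{>h}^{s/2}G_{>h}\|_2^2\le C\ell^{1-s\alpha}.$$
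Taking $v=G_{\le h}^\dagger(y,0)$ in (6) shows that $\|Z(\theta)\|_2\le C\tau/\ell$.

Let $t(\theta)$ be the trace of the inverse of the compression of $S(\theta)$ to $\ker G_1$. All eigenvalues of that compression are at least $c\tau$. At least $\ell/2$ of them are at most $C\tau$, since $v^TS(\theta)v\le C\tau\|v\|_2^2$ on $\ker G_{\le h}$. So $t(\theta)\asymp\ell/\tau$. We define $\gamma(\theta)=1/t(\theta)$, which has the required order.

**Entries.** Fix $\theta$ and a pair $J=\{i,j\}$ of distinct indices at most $m$. Let $V$ be an orthonormal basis of the common kernel of the other $m-2$ rows of $G_1$. Put $M=(V^TS(\theta)V)^{-1}$. Both $V$ and $M$ depend only on the rows $G_{J^c}$ outside $J$.

Restricting (6) to vectors $y$ supported on $J$ gives
$$(Z_{JJ})^{-1}=G_JVMV^TG_J^T .$$
We have $\|M\|_2\le C/\tau\le Ct/\ell$. Since $\ker G_1$ has codimension two in the range of $V$, interlacing gives $|\operatorname{tr}M-t|\le2\|M\|_2$.

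Gaussian regression gives
$$G_J=(\Theta_{JJ})^{-1/2}X-(\Theta_{JJ})^{-1}\Theta_{JJ^c}G_{J^c},$$
where $X$ is a standard Gaussian $2\times\ell$ matrix independent of $G_{J^c}$. The other rows of $G_1$ vanish on the range of $V$, so
$$G_JV=(\Theta_{JJ})^{-1/2}XV-(\Theta_{JJ})^{-1}\Theta_{J,>m}G_2V .$$
By (b), $\|X\|_2\le C\sqrt\ell$ and $\|\Theta_{J,>m}G_2\|_2\le C(\chi_i+\chi_j)\sqrt\ell$. Apply (c) to $VMV^T$, conditionally on $G_{J^c}$. Since $\chi_i,\chi_j\le\kappa$, we obtain
$$\|(Z_{JJ})^{-1}-t(\Theta_{JJ})^{-1}\|_2\le Ct\Big(\sqrt{\tfrac{\log\ell}{\ell}}+\chi_i+\chi_j\Big).$$
The identity
$$Z_{JJ}-\gamma\Theta_{JJ}=Z_{JJ}\big(t(\Theta_{JJ})^{-1}-(Z_{JJ})^{-1}\big)\gamma\Theta_{JJ},$$
together with $\|Z\|_2\le C\gamma$, now bounds the off-diagonal entry as in (7).

For a diagonal entry, repeat the same argument with $J=\{i\}$. The codimension is then one, $X$ has a single row, and only $\chi_i$ appears.

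**Uniformity in $\theta$.** Take a union bound over all the sets $J$ and over $\ell$ equally spaced points of $I_k$. The failure probability is $O(\ell^{-\alpha})$.

Between neighbouring points, $S(\theta)$ changes by a factor $1+O(1/\ell)$ in the semidefinite order. By (6) the same is true of $Z(\theta)$, and by its definition the same is true of $\gamma(\theta)$. The resulting error is $O(\gamma/\ell)$, which is absorbed in (7). $\square$
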